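\documentclass[journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\bits}[1]{\{0,1\}^{#1}}
\newcommand{\hmin}{H_{\min}}
\newcommand{\hmax}{H_{\max}}
\newcommand{\Smp}{\mathsf{Smp}}
\newcommand{\Cmp}{\mathsf{Cmp}}
\newcommand{\Dcp}{\mathsf{Dcp}}
\newcommand{\psucc}{p_{\rm succ}}
\newcommand{\psec}{p_{\rm secret}}

\begin{document}
\title{Limits on efficient channel coding via privacy amplification and information reconciliation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the construction of channel codes from privacy amplification and information reconciliation, due to Renes and Renner, has no efficient black-box version. We consider classical codes that make $q$ calls to the channel, the input sampler and the primitives, and we exhibit two classical channels with one-shot capacity about $n$ bits and nearly optimal primitives. The first has uniform inputs and a nonlinear $\lambda$-bit compressor, and it has a threshold at $t^*=\lambda/\log q$ uses. Below the threshold, $t$ uses carry about $t\log q$ public bits and not even one private bit, although one use and $\lambda$ bits of public discussion efficiently yield a secret key of $n-4\lambda$ bits. Above it they carry about $(t-t^*)n$ bits of either kind. The second channel needs no reconciliation but has nonuniform inputs, and it carries only about $\log q$ bits per use however often it is repeated. These values are exact to first order when $\log n\ll\log q\ll\lambda\ll n$ and $t$ is polynomial in $n$, and they are attained by general constructions. On the second channel, quantum calls and shared entanglement gain at most a factor of three. Under the SXDH assumption, a similar obstruction applies to all polynomial-time code design algorithms, even those given the circuits of the channel and the sampler.
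\end{abstract}

\begin{IEEEkeywords}
channel coding, privacy amplification, information reconciliation, distribution shaping, wiretap channel, black-box lower bounds
\end{IEEEkeywords}

\IEEEPARstart{A}{reduction} between two tasks of information theory is most useful when it also transfers algorithms. Renes and Renner~\cite{RR} reduced one-shot channel coding to privacy amplification and information reconciliation. For a channel with input $X$ and outputs $Y$ for Bob and $Z$ for Eve, their Theorem~1 implies that Alice can send at least
\begin{align}\label{eq:RR}
\hmin(X|Z)-\hmax(X|Y)-4\log\tfrac1\eps-16
\end{align}
private bits with error and leakage $8\eps$. The two entropies measure the performance of the two primitives, whose internal structure plays no part in the argument. It is natural to hope that efficient primitives then give efficient codes.

The difficulty is that the encoder runs both primitives backwards. It must find an input on which the compressor takes an agreed value, and it must invert an extractor in order to shape the input distribution. For uniform inputs and linear maps, Gaussian elimination does both. In this paper we show that if either condition is dropped, no black-box method can replace these steps, and we determine what such methods can still achieve.

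Our first example has uniform $n$-bit inputs and a nonlinear compressor with $\lambda\ll n$ output bits. Its private capacity is close to $n$, and the two primitives efficiently produce a secret key of nearly that length. Yet for classical codes that make $q$ calls to the given components, the optimal numbers of bits in $t$ uses are, to first order,
\begin{center}
\begin{tabular}{c|cc}
 & public & private\\ \hline
$t$ below $t^*$ & $t\log q$ & $0$\\
$t$ above $t^*$ & $(t-t^*)n$ & $(t-t^*)n$
\end{tabular}
\end{center}
where $t^*=\lambda/\log q$. This holds for $\log n\ll\log q\ll\lambda\ll n$ and polynomial $t$; Theorem~\ref{thm:asymp} is the precise statement. Thus one-way key agreement and private coding, which (\ref{eq:RR}) puts on an equal footing, are computationally very different. The second example isolates the shaper. There repetition does not help, and the rate stays at $\log q$ bits per use.

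Later one-shot work has sharpened the entropic bounds~\cite{RT,Wilde}. Efficient schemes are known for fixed memoryless channels, using polarization~\cite{SRR} or invertible extractors~\cite{CDS,BTV}. Our constructions use invertible extractors together with the chaining of syndromes from~\cite{BM,MHU}.

The closest lower bounds that we know come from cryptography. Dedi\'c \emph{et al.}~\cite{DIRR} showed that black-box steganography needs about $2^w$ samples to hide $w$ bits per document. Catalano, Giunta and Migliaro~\cite{CGM} limited black-box anamorphic encryption to polynomially many hidden messages, and Wee~\cite{Wee} gave an oracle source that is samplable and recognizable but incompressible. Our second example exhibits the same phenomenon. What we add for it is the exact coefficient over many uses, in the presence of advice, and a quantum bound. Our first example is a salted form of convergent encryption~\cite{Douceur}. The security results for such schemes~\cite{BKR,Abadi} assume unpredictable plaintexts, whereas an encoder chooses its plaintexts to help the decoder. We know of no earlier form of the threshold or of the impossibility of a single private bit.

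The intuition for the threshold is as follows. The channel locks its input in a box whose key is a $\lambda$-bit hash of that input. The compressor simply reveals the key. Without it, Bob can open a box only by guessing its content, which conveys about $\log q$ bits. Eve can test the same guesses, so those bits are not private. After $t^*$ boxes, however, Alice has conveyed a whole key. From then on each box can hold the key to the next.

Section~\ref{sec:def} sets out the model and the finite bounds. The constructions are in Section~\ref{sec:ach} and the lower bounds in Section~\ref{sec:conv}. Section~\ref{sec:asymp} shows that they meet, and Section~\ref{sec:concl} lists what remains open.

\section{Definitions and Results}\label{sec:def}

Logarithms are binary, and $2^{-\hmin(X|Z)}$ is the best probability of guessing $X$ from $Z$. An \emph{instance} consists of a classical channel $\Theta$ from $X$ to $(Y,Z)$, a sampler $\Smp$ that turns uniform coins into an input $X$, and deterministic maps $\Cmp$ and $\Dcp$. The compressor outputs $\ell$ bits, and the reconciliation error is $\Pr[\Dcp(\Cmp(X),Y)\neq X]$. Privacy amplification needs no separate component, because linear hashing performs it efficiently (Lemma~\ref{lem:hash} in the appendix).

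Our compressor acts on $X$, as in key agreement, whereas in~\cite{RR} it acts on the output of the extractor. The distinction matters only for the private part of Theorem~\ref{thm:lock}. In the other lower bounds the extractor can be taken to be the identity or the compressor is empty.

A \emph{black-box code} with parameters $(M,t,q,S)$ is a pair of classical randomized algorithms that send one of $M$ messages in $t$ uses of $\Theta$. Each may make $q$ calls to $\Theta$, $\Smp$, $\Cmp$ and $\Dcp$, with arguments and coins of its choice. Calls to $\Theta$ are local simulations and are separate from the $t$ real uses. All other computation is free. The algorithms share unlimited public randomness $R$, which Eve also sees. They also receive $S$ bits of advice, which may be any function of the instance. The advice covers choices such as the best compressor value in~\cite{RR}.

For a uniform message $m$, let $\psucc$ be the probability of correct decoding, and let
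\begin{align}
\psec=\tfrac12\big\|P_{mZ^tR}-P_m\times P_{Z^tR}\big\|_1 .
\end{align}
When the instance is random, both quantities are computed for each instance and then averaged. Impossibility under these criteria implies impossibility under the worst-case criteria of~\cite{RR}.

\begin{theorem}[Black-Box Constructions]\label{thm:ach}
Let the reconciliation error be at most $\eps$, and let $L\geq2$ be a power of two. The following codes use $q=3Lt$ calls and no advice.

(a) If $\hmin(X)\geq k$, then $t\log L$ bits can be sent with error at most $t(\eps+L2^{\ell-k})$.

(b) Let $X$ be uniform on $\bits n$, let $\hmin(X|Z)\geq k+2\log\frac1\eps$ for an integer $k>\ell$, and let $t>t_0=\lceil\ell/\log L\rceil$. Then any number
\begin{align}
b\leq(t-t_0)(k-\ell)-\ell-2\log\tfrac1\eps
\end{align}
of bits can be sent with error at most $t(\eps+L2^{\ell-n})$ and $\psec\leq(t+1)\eps$.
\end{theorem}

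We now define the two examples. Fix integers $1\leq\lambda\leq n/5$.

The \emph{locking channel} is built from uniformly random tables $K:\bits n\to\bits\lambda$ and $G:\bits n\times\bits\lambda\to\bits n$. On input $x\in\bits n$ it draws a uniform salt $s\in\bits n$ and a uniform binary $\lambda\times n$ matrix $A$. It outputs
\begin{align}
Y=(s,w),\quad Z=(s,A,Aw),\quad w=x\oplus G(s,K(x)).
\end{align}
The channel is physically degraded. The input $X$ is uniform, $\Cmp=K$, and $\Dcp(c,(s,w))=w\oplus G(s,c)$.

For every choice of the tables, reconciliation is error free, $\hmax(X|Y)\leq\lambda$ and $\hmin(X|Z)\geq n-\lambda$. So (\ref{eq:RR}) is at least $n-2\lambda-4\log\frac1\eps-16$. If Alice announces $K(X)$, then by Lemma~\ref{lem:hash} she and Bob can hash $X$ to a key of $n-4\lambda$ bits within distance $2^{-\lambda}$ of a perfect one.

The \emph{tagged channel} is built from uniformly random tables $F:\bits{3n}\to\bits n$ and $W:\bits n\to\bits\lambda$. An input $(y,\tau)$ reaches Bob unchanged if $\tau=W(y)$ and is replaced by $\bot$ otherwise. Eve receives nothing. The sampler maps coins $\rho$ to $(F(\rho),W(F(\rho)))$.

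Here $Y=X$ on the source, so the compressor is empty. By Chebyshev's inequality and a union bound, $\hmin(X)\geq n-1$ except with probability $2^{-n}$ over $F$. The channel has $2^n+1$ outputs, so this source is essentially optimal.

In the next two theorems $\gamma\in(0,1)$ is arbitrary, and
\begin{align}\label{eq:N}
P=\frac{(4q+2t)(S+\log\frac1\gamma)}{\gamma},\qquad N=2q+t+P.
\end{align}

\begin{theorem}[Locking Channel]\label{thm:lock}
Let $B_j=(1+tN)^j$ and $\Delta_j=5B_jN^22^{-\lambda}+3\gamma$. Every black-box code for the locking channel satisfies, for $1\leq j\leq t$,
\begin{align}\label{eq:lockpub}
\psucc\leq\frac{B_j\,2^{(t-j)n}}{M}+\Delta_j ,
\end{align}
and also
\begin{align}\label{eq:lockprv}
\psucc\leq\frac1M+\psec+\Delta_t .
\end{align}
\end{theorem}

\begin{remark}
The advice may be the description of the best pair of oracle circuits for the instance. Hence each of these bounds holds on some single instance for all pairs of circuits with $S$-bit descriptions and at most $q$ calls each.
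\end{remark}

\begin{theorem}[Tagged Channel]\label{thm:tag}
Every black-box code for the tagged channel satisfies
\begin{align}\label{eq:tag}
\psucc\leq\frac{N^t}{M}+N2^{-\lambda}+2\gamma .
\end{align}
Suppose instead that the parties have no advice, but are quantum, make their calls in superposition, and share any entangled state independent of the instance. Then for every integer $r\geq1$,
\begin{align}\label{eq:tagq}
\psucc\leq\frac{(r+1)^t}{M}+\frac{216q^3}{r}+2(2q+t)2^{-\lambda/2}.
\end{align}
\end{theorem}

The last result removes the black-box restriction at the price of a standard assumption. Let $\mathbb G_1,\mathbb G_2$ be groups of $\lambda$-bit prime order $p$ with a nondegenerate bilinear pairing $e$. The operations are efficient and elements have unique, recognizable encodings. The \emph{SXDH assumption} is that the decisional Diffie--Hellman (DDH) problem is hard in both groups.

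\begin{theorem}[Explicit Circuits]\label{thm:white}
Assume SXDH, and let $k\geq2$, $t$ and $\log M$ be polynomials in $\lambda$. One can generate in probabilistic polynomial time circuits for a channel and a sampler, with $Y=X$ on the source and $\hmin(X)=k\log p$, that have the following property. If a probabilistic polynomial-time algorithm receives these circuits and outputs encoder and decoder circuits for $M$ messages and $t$ uses, then on average
\begin{align}
\psucc\leq 2^{t\lambda}/M+{\rm negl}(\lambda).
\end{align}
\end{theorem}

So efficiently found codes carry about $\lambda$ bits per use at most, out of a capacity of about $k\lambda$.

\section{Achievability}\label{sec:ach}

We first obtain a low-rate code by exhaustive search, and then use it to start a chain of high-rate blocks.

\subsection{A Short List of Codewords}

For each channel use, the public randomness supplies sampler coins for $L$ independent codewords. Alice sends the one indexed by her message. Bob computes all of them and outputs the index of the first codeword $x$ with $\Dcp(\Cmp(x),Y)=x$. This takes $3L$ calls.

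The transmitted codeword fails the test with probability at most $\eps$. Any other codeword is independent of $Y$, and for fixed $Y$ the decompressor has at most $2^\ell$ possible outputs. So that codeword passes with probability at most $2^{\ell-k}$. A union bound proves Theorem~\ref{thm:ach}(a), and the error bound holds for every message.

\subsection{Chaining the Compressed Values}

Put $t_1=t-t_0$. The public randomness contains uniform pads $R_1,\dots,R_{t_1}\in\bits k$ and independent, uniformly random surjective linear maps
\begin{align*}
f_0:\bits{t_1(k-\ell)}\to\bits b,\qquad f_i:\bits n\to\bits k .
\end{align*}
Alice draws $V=(V_1,\dots,V_{t_1})$, with $V_i\in\bits{k-\ell}$, uniformly subject to $f_0(V)=m$. She sets $C_{t_1+1}=0^\ell$. For $i=t_1,\dots,1$ she draws $X_i$ uniformly subject to
\begin{align}
f_i(X_i)=(V_i,C_{i+1})\oplus R_i
\end{align}
and computes $C_i=\Cmp(X_i)$. She sends $C_1$ in $t_0$ uses by the code of part (a), and then sends $X_1,\dots,X_{t_1}$. From $C_i$ and $Y_i$ Bob recovers $X_i$, and hence $V_i$ and $C_{i+1}$.

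The same joint distribution arises if $V$ and the $X_i$ are drawn uniformly and independently, and $m$ and the $R_i$ are defined by the equations above. The error bound follows by a union bound.

For secrecy, let $E$ consist of $(f_i,R_i,Z_i)$ for $1\leq i\leq t_1$. The input $X_1$ enters $(V,E)$ only through $f_1(X_1)$ and $Z_1$. By Lemma~\ref{lem:hash}, replacing $R_1$ by a fresh uniform string changes the distribution by at most $\eps/2$. After this, $X_2$ enters only through $f_2(X_2)$ and $Z_2$, and we can continue. Hence $(V,E)$ is within $t_1\eps/2$ of a pair $(V,E')$ of independent variables.

Adjoin $C_1$ to both pairs, using its true conditional distribution given $(V,E)$. Then $\hmin(V|E'C_1)\geq t_1(k-\ell)-\ell$. By Lemma~\ref{lem:hash} again, $(m,f_0,E,C_1)$ is within $(t_1+1)\eps/2$ of a distribution in which $m$ is uniform and independent of the rest. Eve's view of the first $t_0$ uses depends only on $C_1$ and on independent randomness. The triangle inequality gives $\psec\leq(t_1+1)\eps$, which completes the proof of Theorem~\ref{thm:ach}.

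\section{Converse}\label{sec:conv}

\subsection{Removing the Advice}

In both examples, a call or a real channel use reads at most two table entries. A whole transmission therefore reads at most $T=4q+2t$ entries. We use the presampling method of Unruh~\cite{Unruh}, in the form developed by Coretti \emph{et al.}~\cite{CDGS}. The appendix contains a proof.

\begin{lemma}[Presampling]\label{lem:pre}
The set of tables can be partitioned into an exceptional set of probability at most $\gamma$ and \emph{cells} with the following properties. On each cell the advice is constant, and so is a designated set of at most $P$ \emph{fixed entries}. Let the \emph{fixed model} of the cell be the distribution in which these entries have their constant values and all others are independent and uniform. For any algorithm that reads at most $T$ entries, its output distributions on the cell and in the fixed model are within variational distance $\gamma$.
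\end{lemma}

A bound on $\psucc$ that holds in every fixed model thus holds for the true distribution after adding $2\gamma$.

\subsection{Public Messages Over the Locking Channel}

We work in a fixed model. Each call reads at most one entry of $K$ and one of $G$, so we may let each party read $q$ entries of each table directly.

The first step makes Bob's input independent of the message. In the \emph{reprogrammed experiment}, Alice computes $x_1,\dots,x_t$ as before, but the pairs $(s_i,w_i)$ given to Bob are uniform and independent of everything else. If Bob asks for $G(s_i,K(x_i))$, he is told $w_i\oplus x_i$. The first time this happens, we say that he \emph{opens box} $i$, whose \emph{content} is $x_i$. All other answers come from the tables. If a salt is repeated, queries with that salt are attributed to its first box.

Suppose the salts are distinct, and none occurs in an entry of $G$ that is fixed or was read by Alice. Then the entries $G(s_i,K(x_i))$ used by the real channel are fresh and uniform, so the two experiments have the same distribution. Their success probabilities therefore differ by at most
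\begin{align}\label{eq:reprog}
tN2^{-n}\leq N^22^{-\lambda}.
\end{align}

Bob's \emph{list} starts with the arguments of the fixed entries of $K$. Whenever he reads $K(\xi)$, the string $\xi$ is appended. The list has at most $N$ positions. An opening is \emph{expected} if the content is on the list at that moment.

Alice knows the keys of her inputs and can use earlier boxes to steer Bob towards them. To control this, we enumerate the ways in which he can be steered. A \emph{guide} $g$ assigns list positions to at most $j$ of the boxes. There are at most $\sum_{i\leq j}(tN)^i\leq B_j$ guides.

In the \emph{guided run}, Bob receives the same pairs $(s_i,w_i)$. A query $G(s_i,c)$ is answered by $w_i\oplus\xi$ if $g(i)$ is defined, position $g(i)$ already holds a string $\xi$, and $K(\xi)=c$. All other answers come from the tables. A guided run involves neither Alice nor the message.

Consider an initial segment of the reprogrammed experiment with at most $j$ openings, all expected. Let $g$ record the positions of the opened contents. By induction on the queries, the run guided by $g$ agrees with the experiment on this segment.

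\begin{lemma}[Early Openings Are Expected]\label{lem:expected}
The probability that one of the first $j$ openings is unexpected is at most $B_jN^22^{-\lambda}$.
\end{lemma}
\begin{IEEEproof}
Consider the first unexpected opening. By the agreement just noted, there are a guide $g$ and a number $a\leq q$ such that the $a$th query to $G$ in the guided run has the form $(s_i,c)$, where $K(x_i)=c$ and $x_i$ is not yet on the list.

Fix $g$ and $a$, and reveal the tables in the following order. First perform the guided run up to this query, which determines $i$ and $c$. Then run Alice, and finally read $K(x_i)$. Since $x_i$ is not on the list, $K(x_i)$ is neither fixed nor read in the first stage. It is therefore one of at most $q+1$ entries of $K$ first revealed after $c$ was determined. Each of these equals $c$ with probability $2^{-\lambda}$. Summing over $g$ and $a$ gives $B_jq(q+1)2^{-\lambda}\leq B_jN^22^{-\lambda}$.
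\end{IEEEproof}

Now fix the tables, the pairs $(s_i,w_i)$, the public randomness and Bob's coins. The message is still uniform. Assume that there is no unexpected opening among the first $j$.

If Bob opens fewer than $j$ boxes, his output is that of a guided run whose guide involves fewer than $j$ boxes. Otherwise a guide involving exactly $j$ boxes determines the first $j$ opened contents. Together with the other $t-j$ inputs, these determine his output. In either case his output lies in a set of at most $B_j2^{(t-j)n}$ values that does not depend on the message. The message lies in this set with probability at most $B_j2^{(t-j)n}/M$. Adding (\ref{eq:reprog}), the bound of Lemma~\ref{lem:expected} and $2\gamma$ proves (\ref{eq:lockpub}).

\subsection{Private Messages Over the Locking Channel}

We show that Eve decodes almost as well as Bob. Define the \emph{cautious experiment} like the reprogrammed one, except that the answer $w_i\oplus x_i$ is given only if $x_i$ is on the list. The two agree unless some opening is unexpected. By (\ref{eq:reprog}) and Lemma~\ref{lem:expected} with $j=t$, the cautious and real success probabilities differ by at most $2B_tN^22^{-\lambda}$ in every fixed model.

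Given the cell, the cautious experiment reads at most $4q\leq T$ entries. We may therefore apply Lemma~\ref{lem:pre} to both experiments. For the true distribution of tables, the cautious experiment succeeds with probability at least
\begin{align}\label{eq:cautious}
\psucc-2B_tN^22^{-\lambda}-3\gamma ,
\end{align}
where we count it as failing on the exceptional set.

Eve knows the instance, and hence its cell and the advice. She simulates Bob's side of the cautious experiment with her own coins and her own pairs $(s_i,w_i)$. All she lacks is a way to tell whether a listed string $\xi$ equals $x_i$. Let $(\tilde s_i,A_i,A_i\tilde w_i)$ be her output from the $i$th real use. She takes $\xi$ to be $x_i$ if
\begin{align}\label{eq:test}
A_i\big(\xi\oplus G(\tilde s_i,K(\xi))\big)=A_i\tilde w_i .
\end{align}
The true input passes this test. So her simulation is exact unless some $\xi\neq x_i$ on the list of the cautious experiment also passes.

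Given the tables, that list and the inputs are independent of $(\tilde s_i,A_i)$. If the two strings multiplied by $A_i$ in (\ref{eq:test}) differ, the test is passed with probability $2^{-\lambda}$. They are equal only if
\begin{align*}
G(\tilde s_i,K(\xi))\oplus G(\tilde s_i,K(x_i))=\xi\oplus x_i ,
\end{align*}
which requires $K(\xi)\neq K(x_i)$. This has probability at most $\kappa2^{-n}$, where
\begin{align*}
\kappa=\max_{c\neq c',\,d}\big|\{s:G(s,c)\oplus G(s,c')=d\}\big| .
\end{align*}
Lemma~\ref{lem:kappa} gives $\mathbb E\,\kappa\leq3n+2$. Since $1\leq\lambda\leq n/5$, we have $(3n+2)2^{-n}\leq2\cdot2^{-\lambda}$. There are at most $tN\leq N^2$ pairs $(i,\xi)$, so Eve's simulation errs with probability at most $3N^22^{-\lambda}$.

By (\ref{eq:cautious}), Eve guesses the message with probability at least $\psucc-\Delta_t$. No strategy of hers succeeds with probability above $1/M+\psec$. This proves (\ref{eq:lockprv}) and completes the proof of Theorem~\ref{thm:lock}.

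\begin{remark}
Given the advice and the fixed entries, Eve reads only $2q+tN$ table entries. Restricting her to polynomially more resources than the code uses would therefore not restore privacy.
\end{remark}

\subsection{The Tagged Channel}

Again we work in a fixed model. Let $\mathcal F$ contain each $y$ for which $W(y)$ is fixed, and each value of a fixed entry of $F$. Then $|\mathcal F|\leq P$. Call $y$ \emph{exposed} if it lies in $\mathcal F$ or has been returned by one of Alice's calls to the sampler. A \emph{forgery} is an input with unexposed $y$ that the channel accepts, either in one of her calls or in a real use.

Consider the modified run in which all inputs with unexposed $y$ are rejected without reading $W$. Each such input has the correct tag with probability $2^{-\lambda}$, and the two runs agree until one does. So a forgery occurs with probability at most $(q+t)2^{-\lambda}\leq N2^{-\lambda}$.

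To count the other successes, we run the code backwards. Fix $W$ and all coins. Bob's input is then described by a sequence $\mathbf y\in(\bits n\cup\{\bot\})^t$. Let $d(\mathbf y)$ be the number of distinct strings in $\mathbf y$ outside $\mathcal F$. The \emph{reverse run} on $\mathbf y$ applies the decoder to this input and then applies the encoder to the decoded message.

Suppose a message is decoded correctly, without a forgery, from the output $\mathbf y$. Then the reverse run on $\mathbf y$ repeats Alice's computation. It therefore finds all $d(\mathbf y)$ strings as values of entries of $F$ that are not fixed. It reads at most $2q$ entries of $F$, so it does this with probability at most $(2q2^{-n})^{d(\mathbf y)}$.

Distinct correctly decoded messages have distinct outputs. The expected number of messages decoded correctly without a forgery is thus at most
\begin{align}
\sum_{\mathbf y}(2q2^{-n})^{d(\mathbf y)}\leq\big(1+P+(t-1)+2q\big)^t=N^t .
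\end{align}
Indeed, each successive coordinate is $\bot$, an element of $\mathcal F$, a repeat of an earlier coordinate, or one of at most $2^n$ new strings of weight $2q2^{-n}$. Dividing by $M$ and adding the error terms proves (\ref{eq:tag}).

For the quantum bound we use Zhandry's small-range theorem~\cite{Zhandry}. Let an oracle have independent values with distribution $D$. Replace it by one that draws $r$ values from $D$ and assigns to each argument a uniformly random one of them. The theorem says that the acceptance probability of a $Q$-query quantum algorithm changes by at most $27Q^3/r$.

For fixed $W$, the sampler is such an oracle, with $D$ uniform on the graph of $W$, and the experiment calls it at most $2q$ times. At a cost of $216q^3/r$ we may therefore assume that it takes only the values $(y_a,W(y_a))$, where $y_1,\dots,y_r$ are uniform and independent of $W$.

Next modify the channel to reject every other input. The modified experiment does not depend on the remaining entries of $W$. Conditioned on the modified oracles, each input is one on which the two channels differ with probability at most $2^{-\lambda}$. Let $\Pi$ project onto those inputs, and let $\psi_a$ be the purified state before the $a$th evaluation of the channel in the modified experiment. By the hybrid argument of~\cite{BBBV}, the final states differ in norm by at most $2\sum_a\|\Pi\psi_a\|$. There are at most $2q+t$ evaluations, so the mean of this bound is at most $2(2q+t)2^{-\lambda/2}$.

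Finally, fix the modified oracles. Bob receives one of at most $(r+1)^t$ classical strings. For each message and each string, his subnormalized quantum state is at most his marginal state, which does not depend on the message. Hence he succeeds with probability at most $(r+1)^t/M$. This proves (\ref{eq:tagq}) and completes the proof of Theorem~\ref{thm:tag}.

\subsection{Opening the Boxes}

We realize the tagged channel with a lossy function in the manner of Peikert and Waters~\cite{PW}, tagged by the subspace argument of Jutla and Roy~\cite{JR}. Lossy functions have also been used to limit hidden messages in ciphertexts~\cite{CCGM}.

Write $[a]_i$ for the $a$th power of the generator of $\mathbb G_i$, applied entrywise to vectors and matrices. Choose a uniform invertible matrix $A\in\mathbb Z_p^{k\times k}$ and a uniform $u\in\mathbb Z_p^k$. The channel circuit contains $[u]_2$. It passes an input $([y]_1,[\tau]_1)\in\mathbb G_1^k\times\mathbb G_1$ if
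\begin{align}
e([\tau]_1,[1]_2)=\prod_{i=1}^k e([y_i]_1,[u_i]_2),
\end{align}
that is, if $\tau=u^Ty$. Otherwise it outputs $\bot$. The sampler circuit contains $[A]_1$ and $[u^TA]_1$, and maps a uniform $\rho\in\mathbb Z_p^k$ to $([A\rho]_1,[u^TA\rho]_1)$. Its output is uniform on the $p^k$ accepted inputs.

Consider the experiment that generates the circuits, runs the design algorithm, transmits a uniform message and checks the result. It can be run efficiently from $[A]_1$ and $u$. Under DDH in $\mathbb G_1$, a uniform invertible matrix and a uniform matrix of rank one are indistinguishable in this encoding~\cite{BHHO}. So $\psucc$ changes negligibly when we give $A$ rank one. Let $a$ span its column space.

We claim that an accepted input with $y\notin\mathbb Z_pa$ is now sent with negligible probability. Let $([\alpha]_2,[\beta]_2,[\zeta]_2)$ be a DDH challenge. Choose $A$ of rank one, a uniform $u_0\in\mathbb Z_p^k$, and a uniform $v$ with $v^Ta=0$. Put $u=u_0+\alpha v$. We can compute $[u]_2$ and $u^TA=u_0^TA$, so we can run the experiment. Moreover, $u$ is uniform and independent of $v$.

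From each accepted input we compute
\begin{align*}
[z]_1=[v^Ty]_1\quad\text{and}\quad[\tau-u_0^Ty]_1=[\alpha z]_1 .
\end{align*}
If $y\notin\mathbb Z_pa$, then $z\neq0$ with probability $1-1/p$. When $z\neq0$, the equation $e([\alpha z]_1,[\beta]_2)=e([z]_1,[\zeta]_2)$ holds exactly if $\zeta=\alpha\beta$. The claim follows from DDH in $\mathbb G_2$.

Apart from this negligible event, each use delivers one of $p+1\leq2^\lambda$ symbols determined by the instance. Hence $\psucc\leq2^{t\lambda}/M+{\rm negl}(\lambda)$, which proves Theorem~\ref{thm:white}.

\section{Asymptotic Analysis}\label{sec:asymp}

For given $t$, $q$ and $S$, let $C^\eps_{\rm pub}$ be the largest $\log M$ of a black-box code with $\psucc\geq1-\eps$. Define $C^\eps_{\rm prv}$ by also requiring $\psec\leq\eps$. We write $a\sim b$ if $a/b\to1$.

\begin{theorem}[Black-Box Capacities]\label{thm:asymp}
Fix $0<\eps<\frac14$ and $\beta>0$. Let $n\to\infty$ with
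\begin{align*}
\log n=o(\log q),\quad\log q=o(\lambda),\quad\lambda=o(n),
\end{align*}
with $t$ polynomially bounded in $n$ and $S\leq q^{o(1)}$. Put $t^*=\lambda/\log q$.

(a) For the locking channel with $t\leq(1-\beta)t^*$, we have $C^\eps_{\rm pub}\sim t\log q$, and $C^\eps_{\rm prv}=0$ for all large $n$.

(b) For the locking channel with $t\geq(1+\beta)t^*$, we have $C^\eps_{\rm pub}\sim C^\eps_{\rm prv}\sim(t-t^*)n$.

(c) For the tagged channel, $C^\eps_{\rm pub}\sim t\log q$. Quantum codes without advice carry at most $(3+o(1))t\log q$ bits.
\end{theorem}
\begin{IEEEproof}
Let $L$ be the largest power of two not exceeding $q/(3t)$, so that $\log L\sim\log q$. Theorem~\ref{thm:ach}(a) gives the lower bounds in (a) and (c).

For the lower bound in (b), apply Theorem~\ref{thm:ach}(b) with $\ell=\lambda$, $k=n-3\lambda$ and error parameter $2^{-\lambda}$. Then $t_0\sim t^*$, and the code carries $(t-t_0)(n-4\lambda)-3\lambda$ bits with vanishing error and leakage.

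For the upper bounds, fix $\gamma$ with $3\gamma<\frac12-2\eps$. By (\ref{eq:N}), both $\log N$ and $\log(1+tN)$ are $(1+o(1))\log q$. So $\Delta_j=3\gamma+o(1)$ whenever $j\leq(1-\beta')t^*$ for a fixed $\beta'>0$.

In case (a) take $j=t$. Then (\ref{eq:lockpub}) gives $\log M\leq(1+o(1))t\log q$. For $M\geq2$, (\ref{eq:lockprv}) would give $1-\eps\leq\frac12+\eps+3\gamma+o(1)$, which is false for large $n$.

In case (b) take $j=\lfloor(1-\beta')t^*\rfloor$. Then $\log M\leq(t-j)n+\lambda+O(1)$, and $\beta'$ may be arbitrarily small.

Case (c) follows from (\ref{eq:tag}), and from (\ref{eq:tagq}) with $r=\lceil216q^3/\gamma\rceil$.
\end{IEEEproof}

The finite bounds also cover codes of polynomial size. Take $\lambda=\lfloor\sqrt n\rfloor$, and let $q$ and $S$ be polynomial in $n$. For $\eps<\frac14$ and large $n$, one use of the locking channel then carries $O(\log n)$ public bits and no private bit. Its unrestricted private capacity is $n-O(\sqrt n)$.

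\section{Conclusions}\label{sec:concl}

Each backward step in the construction of~\cite{RR} is a computational obstacle, and the two behave differently. Fixing the value of a nonlinear compressor can be avoided by chaining. In the worst case this wastes about $\ell/\log q$ channel uses, and no black-box method wastes fewer. Shaping cannot be avoided by repetition at all: given only a sampler, exhaustive search in a short random codebook is optimal to first order. This is consistent with the efficient codes known for fixed memoryless channels, since our alphabets grow exponentially with $n$.

Several cases are not covered. Theorem~\ref{thm:lock} is proved only for classical black-box codes. We do not know the exact quantum coefficient for the tagged channel. Theorem~\ref{thm:white} rules out finding good codes efficiently, but not their existence, and it concerns only the shaping obstacle. It would be particularly interesting to derive the impossibility of a single private bit, for explicit circuits, from a standard assumption.

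\appendix[Miscellaneous Facts]

\begin{lemma}[Hashing and the Chain Rule~\cite{DORS}]\label{lem:hash}
Let $f$ be a uniformly random surjective linear map onto $\bits k$, independent of $(X,E)$. Then $(f(X),f,E)$ is within variational distance $\frac12 2^{(k-\hmin(X|E))/2}$ of $(U,f,E)$, where $U$ is uniform and independent. If $C$ has $\ell$ bits, then $\hmin(X|EC)\geq\hmin(X|E)-\ell$.
\end{lemma}

The first statement is the leftover hash lemma. It applies because $\Pr[f(x)=0]\leq2^{-k}$ for $x\neq0$.

\begin{lemma}[Repeated Differences]\label{lem:kappa}
For a uniform table $G$, we have $\mathbb E\,\kappa\leq3n+2$.
\end{lemma}
\begin{IEEEproof}
For fixed $c\neq c'$ and $d$, the $2^n$ salts satisfy $G(s,c)\oplus G(s,c')=d$ independently, each with probability $2^{-n}$. At least $a$ of them do so with probability at most $1/a!\leq2^{1-a}$. There are at most $2^{3n}$ triples $(c,c',d)$, so $\Pr[\kappa\geq a]\leq\min\{1,2^{3n+1-a}\}$. Now sum over $a\geq1$.
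\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:pre}]
Let $\mu$ be the uniform measure on tables $O$, and put $\eta=\gamma/T$. For each value of the advice, let $\mathcal R$ initially be the set of tables with that value. While $\mu(\mathcal R)\geq\gamma2^{-S}$, choose a largest set $I$ of entries for which some value $v$ satisfies
\begin{align*}
\mu(O_I=v\,|\,\mathcal R)\geq e^{\eta|I|}\mu(O_I=v).
\end{align*}
The empty set qualifies, so a choice exists. Declare $J=\mathcal R\cap\{O_I=v\}$ a cell with fixed entries $I$, and remove it from $\mathcal R$. The leftover tables, over all advice values, have measure at most $\gamma$.

Since $\mu(O_I=v)\geq\mu(J)\geq\mu(\mathcal R)e^{\eta|I|}\mu(O_I=v)$, we have $\eta|I|\leq\ln(2^S/\gamma)$. Hence $|I|\leq P$. By maximality, every set $I'$ disjoint from $I$ and every value $v'$ satisfy
\begin{align*}
\mu(O_{I'}=v'\,|\,J)\leq e^{\eta|I'|}\mu(O_{I'}=v').
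\end{align*}
So for fixed coins, each transcript of an algorithm reading at most $T$ entries is at most $e^\gamma$ times as likely on $J$ as in the fixed model. The variational distance is therefore at most $1-e^{-\gamma}\leq\gamma$.
\end{IEEEproof}

\end{document}
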